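# COMPARING REGRESSION EXPERIMENTS OF LOW REGULARITY USING DYADIC COLLISIONS

Claude

*Autonomous unpublished manuscript*

Consider two regression experiments with uniform random design on $[0,1]^d$ and the same unknown parameter function, of Hölder regularity $s$. The responses follow two smooth families of positive densities on compact spaces, the first being identifiable with nonsingular Fisher information. We ask how well $n$ observations of the first experiment can reproduce $m$ observations of the second, in the sense of Le Cam's deficiency. Let $\varrho$ be the least factor by which the convex hull of the scores of the first family must be dilated to contain the scores of the second. If $r-1<\varrho<r$ for an integer $r\ge2$, then for all $s>0$ and $m\le cn$ the deficiency has exact order $\min\{1,\sqrt m\,(m/n^r)^{s/(d(r-1))}\}$. If $\varrho<1$, a constant factor in the sample size suffices when $s>d/4$, and this threshold is sharp if the first family is affine and the second is not. If the first family is affine, the second is a small nonaffine perturbation of a positive randomization of it, and $s\le d/4$, the deficiency tends to zero exactly when $m=o(n^{8s/(4s+d)})$. The rate known for nonlinear integral functionals then becomes an effective sample size for all decision problems with bounded loss.

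*Key words and phrases.* Le Cam deficiency, low regularity, nonlinear functionals, nonparametric regression, Bernoulli factory.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent, with $X_l$ uniform on $[0,1]^d$ and $Y_l$ drawn, given $X_l=x$, from a density $p(\theta(x),\cdot)$. The family $p$ is known. The function $\theta$ is unknown and has regularity $s$. We wish to turn these data into $m$ observations from another family $q(\theta(x),\cdot)$. The smallest possible error in total variation is the deficiency $\delta(n,m)$. When it is small, any procedure designed for the second experiment can be run in the first with nearly the same risk, for every bounded loss.

The question arises from the estimation of nonlinear functionals. For a univariate density $f$ of regularity $s<1/4$, Bickel and Ritov (1988) found the rate $n^{-4s/(4s+1)}$ for $\int f^2$, and Birgé and Massart (1995) proved that it is a lower bound for general $\int\Phi(f)$. Kerkyacharian and Picard (1996) attained it for $\int f^3$ by counting pairs and triples of observations in Haar cells at three different resolutions; see also Robins, Li, Tchetgen and van der Vaart (2008). These results concern one number at a time. They do not say how much a sample knows about a nonlinear transform of the whole function. In binary regression, that is the problem above with success probabilities $\theta(x)$ and $\Phi(\theta(x))$.

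At high regularity, such comparisons are the subject of asymptotic equivalence. Various models behave like a Gaussian shift determined by their Fisher information when $s>d/2$; see Brown and Low (1996), Nussbaum (1996), Grama and Nussbaum (1998, 2002), Brown, Cai, Low and Zhang (2002) and Reiss (2008). Ray and Schmidt-Hieber (2018) found the exact order of the deficiency between density estimation and white noise for $d=1$ and $1/2<s\le1$. Equivalence fails at low regularity, as shown by Efromovich and Samarov (1996) and Brown and Zhang (1998). We know of no general theory that takes its place there, or that measures the failure in numbers of observations. Axelrod, Garg, Han, Sharan and Valiant (2022) study unequal sample sizes, but within a single model.

This paper gives such a theory for the smooth families with bounded scores defined in Section 2. Four points deserve mention.

1. The comparison is governed by the range of the score, through one number $\varrho$. If $r-1<\varrho<r$ with $r\ge2$, and $s\le d/2$, then $n$ observations reproduce $m$ exactly when $m=o(n^{2rs/((r-1)d+2s)})$. Here $r$ is the number of observations that must fall in one small cube in order to produce one new observation.
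2. The thresholds $d/2$ of asymptotic equivalence and $d/4$ of functional estimation appear in one classification. For multinomial input and nonaffine $q$, a constant factor in the sample size suffices if and only if $s>d/2$ when $\varrho>1$, and if and only if $s>d/4$ when $\varrho<1$.
3. For weakly nonlinear targets, the three resolutions of Kerkyacharian and Picard produce a whole new sample. For affine $p$ and nonaffine $q$, its size is optimal in order.
4. The bounds hold for all $s>0$ and $d\ge1$, without logarithmic factors. They do not give the exact order for integer $\varrho$, or for every pair with $\varrho<1$.

Several tools are borrowed. Turning a coin of unknown bias into another coin is the Bernoulli factory problem of Keane and O'Brien (1994) and Nacu and Peres (2005). Collisions are used to sample integer powers of a discrete law in the preprint *Exact probability powering* (2027). In our setting no two coins have the same bias, and each may be used only once. We also use iterated bias correction [see Jiao and Han (2020)] and the random level of Rhee and Glynn (2015). The lower bounds compare Bayes risks, as do those of Brown and Zhang (1998).

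Section 2 introduces the score sets and the dyadic constructions. Section 3 treats $\varrho>1$, and Section 4 treats $\varrho<1$. Section 5 returns to functionals and considers Gaussian responses. The auxiliary results are proved in the Appendix.

## 2. Score sets and dyadic collisions

### 2.1. The experiments

Let $\Theta\subset\mathbb R^D$ be compact and convex, with nonempty interior. A *family* is a positive function $p(t,y)$, with $t$ in a neighborhood of $\Theta$ and $y$ in a compact metric space $\mathcal Y$, such that:

- $p(t,\cdot)$ is a probability density with respect to a probability $\mu$ of full support;
- all derivatives in $t$ exist and are jointly continuous.

When $\mathcal Y$ is finite we write probabilities in place of densities. A family is *affine* if each $p(\cdot,y)$ is affine on $\Theta$.

Fix families $p$ on $(\mathcal Y,\mu)$ and $q$ on $(\mathcal Y',\mu')$. **Throughout, $t\mapsto p(t,\cdot)$ is one-to-one on $\Theta$ and has nonsingular Fisher information.** Nothing more is asked of $q$.

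Let $s,L>0$, and let $\lfloor s\rfloor$ be the largest integer strictly below $s$. The class $\mathcal F$ consists of the functions $\theta:[0,1]^d\to\Theta$ whose derivatives of orders $1,\dots,\lfloor s\rfloor$ are bounded by $L$, and whose derivatives of order $\lfloor s\rfloor$ are Hölder with exponent $s-\lfloor s\rfloor$ and constant $L$. Let $P_\theta$ and $P'_\theta$ have densities $p(\theta(x),y)$ and $q(\theta(x),y')$. Then

$$\delta(n,m)=\inf_{\mathcal K}\ \sup_{\theta\in\mathcal F}\ \big\|\mathcal K P_\theta^{\otimes n}-P_\theta'^{\otimes m}\big\|_{TV},$$

where $\mathcal K$ ranges over Markov kernels. This quantity is nondecreasing in $m$.

The positive constants $c,C$ may change from line to line and never depend on $n$, $m$ or $\theta$. We write

$$\varepsilon_j=\Big(\frac m{n^j}\Big)^{s/(d(j-1))}\quad(j\ge2),\qquad \varepsilon_\infty=n^{-s/d}.$$

For $1\le m\le n$,

$$\varepsilon_\infty^2\le\varepsilon_2\le\varepsilon_3\le\dots\le\varepsilon_\infty,\qquad \varepsilon_3^2\,\varepsilon_\infty\le\varepsilon_2^2. \tag{1}$$

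### 2.2. Score sets

Let $K_p(t)$ be the convex hull of $\{\nabla_t\log p(t,y):y\in\mathcal Y\}$, and let $h_p(t,e)=\max_y\langle e,\nabla_t\log p(t,y)\rangle$ be its support function. The score has mean zero and nonsingular covariance, so $0$ is interior to $K_p(t)$.

**Definition 1.** The *score dilation* of $q$ over $p$ is

$$\varrho=\min\{\lambda\ge0: K_q(t)\subset\lambda K_p(t)\text{ for all }t\in\Theta\}=\max_{t\in\Theta,\ |e|=1}\frac{h_q(t,e)}{h_p(t,e)}.$$

For *multinomial* input, $p(t,i)=t_i$ and $\Theta$ lies in the open simplex, whose vertices we denote by $\mathbf e_i$. The set $\{e:h_p(t,e)\le1\}$ is then the convex hull of the vectors $t-\mathbf e_i$. Hence

$$\varrho=\max_{t,i,y'}\ \langle t-\mathbf e_i,\nabla_t\log q(t,y')\rangle. \tag{2}$$

The constructions use only a finite summary of the response.

**Lemma 1.** *For every $\epsilon\in(0,1)$ there are disjoint sets $\mathcal Y_1,\dots,\mathcal Y_I$ of positive measure and total measure one, and a number $\eta\in(0,1)$, with the following property. Put*

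$$A_i^0(t)=\int_{\mathcal Y_i}p(t,y)\,d\mu(y),\qquad A_i=(1-\eta)A_i^0+\eta/I.$$

*Then $A$ is one-to-one on $\Theta$, and $K_A(t)\supset(1-\epsilon)K_p(t)$ for all $t\in\Theta$.*

Fix such an $A$. Let $\Sigma$ be the probability simplex of $\mathbb R^I$, let $|z|$ be the $\ell^1$ norm there, and put $w(x)=A(\theta(x))$. An observation at $x$ provides a *label* in $\{1,\dots,I\}$ with law $A^0(\theta(x))$ and, after randomization, a label with law $w(x)$.

The map $A$ is an injective immersion on $\Theta$. So each point $A(u)$ has a neighborhood on which there is a smooth map $\iota_u$ satisfying $\iota_u(A(t))=t$ whenever $t\in\Theta$ and $A(t)$ lies in that neighborhood.

### 2.3. Readings and streams

A *supply of size $n$* is a Poisson process with intensity $n\,p(\theta(x),y)$. By random splitting, it yields independent supplies of any sizes with sum at most $n$. We also introduce an artificial time $\tau\in[0,1]$. The "past" consists of everything that the construction has inspected before time $\tau$.

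**Lemma 2.** *There are constants $c_0,C$ with the following property. Let requests arrive at the points $(x,\tau)$ of a Poisson process of constant intensity $M$, independent of a supply of size $n$. Let $v>0$ satisfy $Mv\le c_0n$. Then each request can be answered by a vector $N$ which, given the past, has independent Poisson coordinates with mean vector $v\,z_\tau(x)$. Here $z_\tau(x)\in\Sigma$ depends only on $\theta$ and on the earlier requests, and*

$$\big(E|z_\tau(x)-w(x)|^8\big)^{1/8}\le C(v/n)^{s/d}\qquad\text{for all }x,\tau.$$

We call $N$ a *reading of weight $v$*. A *stream* is a Poisson process of constant intensity on $[0,1]^d\times[0,1]$ whose points carry labels. A supply with independent uniform times gives a stream of order 1, each point having one label of law $w(x)$. Collisions give streams of higher order.

**Lemma 3.** *Fix $j\ge2$. If $0<M\le cn$, a supply of size $n$ yields two streams of intensity $M$ whose points carry $j$ labels. Given the past, the labels of a point $(x,\tau)$ have law $z^{\otimes j}$ in the first stream and $w(x)\otimes z^{\otimes(j-1)}$ in the second. The predictable vector $z=z^{(j)}_\tau(x)\in\Sigma$ is the same for both, and*

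$$\big(E|z^{(j)}_\tau(x)-w(x)|^8\big)^{1/8}\le C(M/n^j)^{s/(d(j-1))}.$$

### 2.4. Tracking an intensity

Below, $\varepsilon$ stands for one of $\varepsilon_r$, $\varepsilon_\infty^2$, $\varepsilon_2^2$.

**Definition 2.** A function $g$ on $\Theta\times\mathcal Y'$ is *tracked with precision $\varepsilon$* if the following holds for all real $1\le m\le cn$. A rule not depending on $\theta$ turns a supply of size $n$ into a point process on $[0,1]^d\times\mathcal Y'\times[0,1]$. For some filtration, this process has a bounded predictable intensity $m\Lambda_\tau(x,y')$, and for all $\theta\in\mathcal F$,

$$E\int\big\{\Lambda_\tau(x,y')-g(\theta(x),y')\big\}^2\,dx\,d\mu'(y')\,d\tau\le C\varepsilon^2.$$

By superposing independent processes, a sum of two tracked functions is tracked with the worse of the two precisions.

**Lemma 4.** *Suppose that $\Theta\times\mathcal Y'$ is covered by relatively open sets, on each of which $q$ coincides with a function that is bounded away from zero on $\Theta\times\mathcal Y'$ and tracked with precision $\varepsilon$. Then $\delta(n,m)\le C\sqrt m\,\varepsilon$ for $1\le m\le cn$.*

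Let $\mathcal D$ be the space of smooth functions on $[0,\infty)^I$ that vanish for $|z|\ge2$. Let $\|R\|_k$ be the largest supremum norm of the derivatives of $R$ of order at most $k$. The next result is the main technical step.

**Proposition 1.** *There is $C_0\ge2$, depending only on $I$, with the following property. Let $J\in\{1,3\}$ and $\gamma>0$. Let $(R_{y'})$ be a measurable collection in $\mathcal D$, bounded in every norm $\|\cdot\|_k$, with $\|R_{y'}\|_J\le\gamma$. Then $C_0\gamma+R_{y'}(A(t))$ is tracked with precision $\varepsilon_\infty^2$ if $J=1$, and with precision $\varepsilon_2^2$ if $J=3$.*

## 3. Score dilation greater than one

**Theorem 1.** *Let $r\ge2$ be an integer.*

(i) *If $\varrho<r$, then $\delta(n,m)\le C\sqrt m\,\varepsilon_r$ for $1\le m\le cn$.*

(ii) *If $\varrho>r-1$, then $\delta(n,m)\ge c\,(1\wedge\sqrt m\,\varepsilon_r)$ for $1\le m\le n$.*

*In particular, if $r-1<\varrho<r$ and $s\le d/2$, then $\delta(n,m)\to0$ if and only if*

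$$m=o\big(n^{2rs/((r-1)d+2s)}\big).$$

The last assertion follows from (i), (ii) and monotonicity in $m$.

**Remarks.**

1. Let the target be binary regression with success probability $t\in[t_0,1-t_0]$. Let the input be the same with responses flipped with known probability $\alpha\in(0,1/2)$. Then $\varrho=1+\alpha/((1-2\alpha)t_0)$. For $s<d/2$ and any small fixed $\alpha$, the $n$ noisy observations are worth only $n^{4s/(2s+d)}$ clean ones.
2. The binary families with success probabilities $(1+\sin t)/2$ and $(1+\sin(t+\phi))/2$ both have Fisher information 1. Suppose that $\phi\ne0$ and that $\Theta$ and $\Theta+\phi$ lie in $(-\pi/2,\pi/2)$. Their score intervals are distinct, and each has endpoints with product $-1$. So $\varrho>1$ in both directions, and for $s<d/2$ either experiment reproduces the other only at a polynomial loss.

### 3.1. Proof of the upper bound

We allow $r=1$ in this subsection, for later use. Since $\varrho<r$, Lemma 1 lets us assume that $K_q(t)\subset\varrho'K_A(t)$ for all $t$, with $\varrho'<r$.

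Fix $(u,y_0')\in\Theta\times\mathcal Y'$. Because $\sum_iA_i\nabla\log A_i=0$, there is a probability vector $\pi$ with positive entries such that

$$\nabla\log q(u,y_0')=r\sum_i\pi_i\nabla\log A_i(u).$$

Define

$$G(z)=q(u,y_0')\Big(\sum_i\frac{\pi_iz_i}{A_i(u)}\Big)^r=\sum_{i_1,\dots,i_r}a_{i_1\dots i_r}z_{i_1}\cdots z_{i_r},$$

and let $a>0$ be the smallest coefficient. The functions $G\circ A$ and $q(\cdot,y_0')$ have the same value and gradient at $u$.

Let $\chi$ be smooth, compactly supported and equal to 1 near the origin. For small $\rho>0$ put

$$R_{y'}(z)=\chi\Big(\frac{z-A(u)}\rho\Big)\big\{q(\iota_u(z),y')-G(A(\iota_u(z)))\big\}.$$

For $y'=y_0'$, the expression in braces vanishes with its gradient at $A(u)$. Thus $\|R_{y_0'}\|_1=O(\rho)$, and we fix $\rho$ so that this norm is at most $a/(2C_0)$. By continuity, $\|R_{y'}\|_1\le a/C_0$ for $y'$ in a neighborhood of $y_0'$. Outside that neighborhood, replace $R_{y'}$ by $0$. The function

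$$g(t,y')=\{G(A(t))-a\}+\{a+R_{y'}(A(t))\}$$

is at least $a/2$ and coincides with $q$ near $(u,y_0')$.

By Proposition 1, the second term is tracked with precision $\varepsilon_\infty^2$. For the first term, take a stream of order $r$ and intensity $Cm$. Give each point an independent mark $y'\sim\mu'$, and keep it with probability $(a_{i_1\dots i_r}-a)/C$, where $i_1,\dots,i_r$ are its labels.

- If $r\ge2$, we use the first stream of Lemma 3. The resulting intensity is $m\{G(z^{(r)})-a\}$, so the precision is $\varepsilon_r$.
- If $r=1$, the intensity is exactly $m\{G(w)-a\}$.

Lemma 4 and (1) now give (i). For $r=1$ they give

$$\varrho<1\quad\Longrightarrow\quad\delta(n,m)\le C\sqrt m\,\varepsilon_\infty^2\qquad(1\le m\le cn). \tag{3}$$

### 3.2. Proof of the lower bound

Let $\psi$ be smooth and compactly supported in $(0,1)^d$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^d$. Divide $[0,1]^d$ into $k$ equal cubes $Q$, and let $\psi_Q$ be the rescaled copies of $\psi$. The *core* of $Q$ is the concentric cube of half the side. For an interior point $u$ of $\Theta$ and a vector $e$, put

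$$\theta_\omega=u+b\,e\sum_Q\omega_Q\psi_Q,\qquad|\omega_Q|\le1. \tag{4}$$

These functions belong to $\mathcal F$ if $0<b\le c_1k^{-s/d}$ with $c_1$ small.

Let the $\omega_Q$ be independent and identically distributed, and let $\sigma_Q=\pm1$ be a function of $\omega_Q$. The design does not depend on $\theta$. So in either experiment the $\omega_Q$ remain independent given the sample, and the posterior law of each depends only on the observations in its cube.

**Lemma 5.** *Fix $r\ge2$, $0<\zeta\le1/4$, $C_1>0$ and a nonempty open set $W\subset\mathcal Y'$. There are $\Gamma,c>0$ with the following property. Let $m\le n$, $k\ge\Gamma(n^r/m)^{1/(r-1)}$ and $0<a\le m^{-1/2}$. Suppose that all $\theta_\omega$ lie in $\mathcal F$, and that the posterior mean of $\sigma_Q$ is*

(a) *at least $(1-\zeta)a$, when $Q$ contains a single observation from $q$, lying in the core and with response in $W$;*

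(b) *at most $C_1aN^2$ when $Q$ contains $N$ observations from $p$, and at most $(1-3\zeta)a$ if $N<r$.*

*Then $\delta(n,m)\ge c\sqrt m\,a$.*

Suppose that $\varrho>r-1$. By continuity, and after rescaling $e$, we can choose an interior point $u$, an open set $W$ and $\zeta\in(0,1/4)$ such that

$$\langle e,\nabla\log q(u,y')\rangle\ge1\quad(y'\in W),\qquad (r-1)h_p(u,e)\le1-4\zeta.$$

Take $\sigma_Q=\omega_Q$ to be uniform signs, and put $a=b=c_1(k^{-s/d}\wedge m^{-1/2})$.

In case (a), the posterior mean is

$$\frac{q(u+be,y')-q(u-be,y')}{q(u+be,y')+q(u-be,y')}\ge b-Cb^2.$$

In case (b), it is the hyperbolic tangent of half the log-likelihood ratio. Since $0\le\psi\le1$, it is at most $N\{b\,h_p(u,e)+Cb^2\}$. Both conditions therefore hold for small $c_1$. Taking for $k$ the smallest $d$th power allowed by Lemma 5 gives $k^{-s/d}\asymp\varepsilon_r$, which proves (ii). $\square$

## 4. Score dilation less than one

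When $\varrho<1$, a single observation can match the first derivative of the target. The error is then of second order.

**Theorem 2.**

(i) *If $\varrho<1$, then $\delta(n,m)\le C\sqrt m\,\varepsilon_\infty^2$ for $1\le m\le cn$.*

(ii) *If $p$ is affine and $q$ is not, then $\delta(n,m)\ge c\,(1\wedge\sqrt m\,\varepsilon_2^2)$ for $1\le m\le n$.*

(iii) *For every $r\ge2$ there are binary families with $\varrho<1$ for which $\delta(n,m)\ge c\,(1\wedge\sqrt m\,\varepsilon_r^2)$ for $1\le m\le n$.*

By (iii), the exponent of $n$ in (i) cannot be improved uniformly over pairs with $\varrho<1$. The next theorem shows that (ii) is attained by all sufficiently weak nonlinearities.

**Theorem 3.** *Let $H(y,y')$ be positive and continuous, with $\int H(y,y')\,d\mu'(y')=1$. Let $\Phi(t,y')$ have jointly continuous derivatives of all orders in $t$, with $\int\Phi(t,y')\,d\mu'(y')=0$. Put*

$$q(t,y')=\int H(y,y')\,p(t,y)\,d\mu(y)+\xi\,\Phi(t,y').$$

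*There is $\xi_0>0$ such that, for $|\xi|\le\xi_0$ and $1\le m\le cn$,*

$$\delta(n,m)\le C\sqrt m\,(m/n^2)^{2s/d}.$$

*If moreover $p$ is affine, $\Phi$ is not affine in $t$ and $\xi\ne0$, then $\delta(n,m)\asymp1\wedge\sqrt m\,(m/n^2)^{2s/d}$ in this range. In that case, for $s\le d/4$, $\delta(n,m)\to0$ if and only if $m=o(n^{8s/(4s+d)})$.*

Say that *a constant factor suffices* if $\delta(n,m)\to0$ for $m=\lceil cn\rceil$ and some $c>0$.

**Corollary 1.** *Let the input be multinomial.*

(i) *If $q$ is affine and $\varrho\le1$, then $\delta(n,n)=0$.*

(ii) *If $q$ is not affine and $\varrho<1$, a constant factor suffices if and only if $s>d/4$.*

(iii) *If $\varrho>1$, a constant factor suffices if and only if $s>d/2$. This holds for any input family $p$ of Section 2.1.*

*Proof.* In case (i), write $q(t,y')=\sum_it_iH_i(y')$. By (2), $\varrho\le1$ means that all $H_i$ are nonnegative, so $H$ is a Markov kernel taking $p$ to $q$. Case (ii) is Theorem 2(i) and (ii) with $m\asymp n$. For (iii), use Theorem 1(i) with any $r>\varrho$, and Theorem 1(ii) with $r=2$. $\square$

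### 4.1. Proof of Theorem 2

Part (i) is (3).

For (ii), we use the mixture argument of Birgé and Massart (1995). There are an interior point $u$, a direction $e$ and an open set $W$ such that $\pi(t)=\int_Wq(t,y')\,d\mu'(y')$ satisfies $\partial_e^2\pi(u)\ne0$. In particular, $0<\pi(u)<1$.

Use (4) with uniform signs, but now take $\psi$ nonzero and odd under reflection in the center of the cube. Under $P'_{\theta_\omega}$, the probability that $Y'\in W$ is $\pi(u)+\Delta$, where $\Delta$ does not depend on $\omega$ and $|\Delta|\asymp b^2$. Let $k$ be the smallest $d$th power at least $\Gamma n^2/m$, where $\Gamma\ge1$, and put $b=c_1(k^{-s/d}\wedge m^{-1/4})$.

The number of responses in $W$ is binomial. Two binomial laws with $m$ trials, and parameters in a compact subset of $(0,1)$ differing by $\Delta$, are at distance at least $c(1\wedge\sqrt m|\Delta|)$. Hence

$$\big\|E_\omega P_{\theta_\omega}'^{\otimes m}-P_u'^{\otimes m}\big\|_{TV}\ge c\sqrt m\,b^2,$$

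with $c$ independent of $\Gamma$.

Since $p$ is affine, there is a constant $C_2$ such that

$$1+\chi^2\big(E_\omega P_{\theta_\omega}^{\otimes n},P_u^{\otimes n}\big)=E_{\omega,\omega'}\Big(1+\frac{C_2b^2}k\sum_Q\omega_Q\omega_Q'\Big)^n\le\exp\Big(\frac{C_2^2n^2b^4}{2k}\Big).$$

The two input laws are therefore within $C\sqrt{m/\Gamma}\,b^2$ in total variation. Markov kernels contract this distance, so

$$c\sqrt m\,b^2\le2\delta(n,m)+C\sqrt{m/\Gamma}\,b^2.$$

A large fixed $\Gamma$ gives (ii).

For (iii), let $\Theta=[1/4,3/4]$, $p(t,1)=t$ and

$$q(t,1)=\frac12+\frac{\cos(\nu(t-1/2))}{8\nu},\qquad\nu=512r^2.$$

By (2), $\varrho\le1/3$. In (4), take $u=1/2$ and $e=1$. Let $\omega_Q$ equal $0,1,-1$ with probabilities $1/2,1/4,1/4$, and put $\sigma_Q=1$ if $\omega_Q=0$ and $\sigma_Q=-1$ otherwise. The posterior mean of $\sigma_Q$ is $(1-\mathcal R)/(1+\mathcal R)$, where $\mathcal R$ is the average likelihood ratio of $\omega_Q=\pm1$ to $\omega_Q=0$.

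For one observation from $q$ in the core with response 1, we have $1-\mathcal R\ge(1-\cos\nu b)/(8\nu)$. The posterior mean is then at least $12r^2b^2$ for small $b$.

For $N$ observations from $p$, we have $\mathcal R=\frac12\sum_\pm\prod_l(1\pm x_l)$ with $|x_l|\le2b$. So $|\mathcal R-1|\le\cosh(2bN)-1$, and the posterior mean is at most $4b^2N^2$; this bound is trivial when $2bN>1$.

Lemma 5 applies with $\zeta=1/4$, $a=16r^2b^2$ and $b=c_1(k^{-s/d}\wedge m^{-1/4})$. This proves (iii). $\square$

### 4.2. Proof of Theorem 3

Fix $A$ from Lemma 1, independently of $\xi$, and let $a=\min H$. Take finitely many smooth functions $\chi_u$, supported in the domains of the maps $\iota_u$ and in $\{|z|<2\}$, whose sum is 1 on $A(\Theta)$. Put

$$R_{y'}(z)=\xi\sum_u\chi_u(z)\,\Phi(\iota_u(z),y').$$

Then

$$q(t,y')=\int\{H(y,y')-a\}\,p(t,y)\,d\mu(y)+\{a+R_{y'}(A(t))\}.$$

The first term is tracked without error. Indeed, give the points $(x,y)$ of a supply of size $Cm$ independent times and marks $y'\sim\mu'$, and keep each with probability $\{H(y,y')-a\}/C$.

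For small $|\xi|$ we have $\|R_{y'}\|_3\le a/C_0$. Proposition 1 then tracks the second term with precision $\varepsilon_2^2$, and Lemma 4 gives the upper bound. The lower bound is Theorem 2(ii). $\square$

## 5. Extensions

*Functionals.* Take binary input with success probability $\theta(x)$. For any smooth $\Phi$ and small $\xi\ne0$, Theorem 3 produces a sample $(X_l',Y_l')$ with success probability $1/2+\xi\Phi(\theta(x))$. Its size is $m\asymp n\wedge n^{8s/(4s+d)}$, and its error in total variation is below any prescribed positive constant. For every bounded $g$, the plain average

$$(\xi m)^{-1}\sum_lg(X_l')(Y_l'-1/2)$$

then estimates $\int g\,\Phi(\theta)$ at the rate $n^{-1/2}\vee n^{-4s/(4s+d)}$, with any prescribed confidence below one. No regularity of $g$ is needed, and the same simulated sample serves for all $g$.

For $d=1$ and $s<1/4$, the proof of Proposition 1 at this value of $m$ works with about $n$, $n^{(3/2+2s)/(1+4s)}$ and $n^{2/(1+4s)}$ cells. These are the three resolutions of Kerkyacharian and Picard (1996). Without the cubic correction, our error bound would contain $\varepsilon_\infty^3$. This exceeds the order of $\varepsilon_2^2$ precisely when $s<1/12$, which is also where their cubic term enters.

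*Gaussian responses.* Let $D=1$. Record only whether an $N(t,1)$ response lies below $-T$, above $T$ or in between. This gives a family whose score interval contains $[-T+C,T-C]$. Taking $T$ large has two consequences.

- By Theorem 2(i), Gaussian regression with uniform random design reproduces any family of Section 2.1 at the cost of a constant factor when $s>d/4$.
- By Theorem 1(ii), applied for every $r$, no input family of Section 2.1 reproduces more than $n^{2s/d+o(1)}$ Gaussian observations when $s<d/2$.

*What remains open.* For integer $\varrho\ge2$, Theorem 1 only places the order between the two neighboring steps. For nonaffine $q$ with $\varrho=1$, we do not determine the threshold in Corollary 1. For general pairs with $\varrho<1$, the exact order is not determined. We have also used that the design density is known, so density estimation and unknown designs are not covered.

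## APPENDIX

### A.1. Proof of Lemma 1

Take partitions of $\mathcal Y$ with mesh tending to zero, and discard their null sets. Since $\mu$ has full support, every point is close to a remaining set. The score of $A_i^0$ is a weighted average of the scores on $\mathcal Y_i$. Hence $h_{A^0}\to h_p$ uniformly on $\Theta\times\{|e|=1\}$. The limit is bounded away from zero, so $K_{A^0}(t)\supset(1-\epsilon/2)K_p(t)$ for fine partitions.

The second derivatives of $\log A_i^0$ are bounded uniformly over all partitions. For fine partitions it follows that

$$\max_i\{\log A_i^0(t')-\log A_i^0(t)\}\ge c|t-t'|-C|t-t'|^2.$$

This separates all distinct pairs at distance less than $c/C$. On the remaining compact set of pairs, $\|p(t,\cdot)-p(t',\cdot)\|_1$ is bounded away from zero, and $|A^0(t)-A^0(t')|$ converges to it uniformly. So $A^0$ is one-to-one for fine partitions.

Fix such a partition. The scores of $A$ converge uniformly to those of $A^0$ as $\eta\to0$, and $A$ is one-to-one. A small $\eta$ completes the proof. $\square$

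### A.2. Proofs of Lemmas 2 and 3

*Reading one ticket.* For a dyadic cube $Q$ and $x\in Q$, there is a function $\kappa$ on $Q$ such that:

- $\int\kappa P=P(x)$ for all polynomials $P$ of degree at most $\lfloor s\rfloor$;
- $|\kappa|\le C/|Q|$;
- its negative part satisfies $\int\kappa^-\le\eta/I$.

To construct it on the unit cube, take the uniform density on the cell containing $x$ in a fixed fine grid, and add the polynomial of degree at most $\lfloor s\rfloor$ that corrects its moments. This polynomial tends to zero with the mesh, uniformly in $x$. The general case follows by scaling.

A *ticket* for $Q$ is a supply of size $C_1v/|Q|$ restricted to $Q$, where $C_1\ge I\sup|Q||\kappa|$. Its points $x'$ have labels $i'$ of law $A^0(\theta(x'))$. Count each point in at most one coordinate of $N$, choosing coordinate $i$ with probability

$$(1-\eta)\frac{|Q|}{C_1}\big\{\kappa^+(x')1_{i'=i}+\kappa^-(x')1_{i'\ne i}\big\}.$$

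Add to each $N_i$ an auxiliary Poisson variable with mean $v\{\eta/I-(1-\eta)\int\kappa^-\}$.

Since $\sum_iA_i^0=1$, the $N_i$ are independent Poisson variables with means $vz_i$, where

$$z_i=(1-\eta)\int\kappa\,A_i^0(\theta)+\eta/I.$$

Thus $z\in\Sigma$. The functions $A_i^0\circ\theta$ lie in a fixed Hölder ball of order $s$, so Taylor's formula gives $|z-w(x)|\le C|Q|^{s/d}$.

*Distributing the tickets.* Let $b_k=2^d+\lceil8s+1\rceil k$ and $C_2=C_1\sum_{k\ge0}b_k2^{-kd}$. If $C_2v/n>1$, answer every request with auxiliary variables of mean $v/I$; the stated bound is then trivial.

Otherwise, let $V$ be the smallest volume of a dyadic cube with $V\ge C_2v/n$. Layer $k$ consists of the dyadic cubes of volume $2^{kd}V\le1$. Give each of them $b_k$ independent tickets. This requires a supply of size at most $C_2v/V\le n$.

A request at $x$ uses a new ticket of the smallest cube containing $x$ that still has one. If there is none, it receives the auxiliary answer, which we regard as coming from the layer above the top. The choice of ticket depends only on the requests. So the content of the ticket is independent of the past.

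Let $D_Q$ be the total number of requests that reach $Q$. We claim that

$$Ee^{D_Q}\le2^{2^d}.$$

In layer 0, $D_Q$ is Poisson with mean $MV\le2^dC_2c_0$. This is at most $1/3$ for small $c_0$, and then $Ee^{D_Q}\le2$.

For $Q$ in layer $k+1$, $D_Q$ is the sum of the independent variables $(D_{Q'}-b_k)_+$ over the $2^d$ children $Q'$ of $Q$. By induction, each satisfies

$$Ee^{(D_{Q'}-b_k)_+}\le1+e^{-b_k}2^{2^d}\le2.$$

This proves the claim.

A request at $(x,\tau)$ would pass beyond layer $k$ only if $D_Q\ge b_k$ for the cube $Q\ni x$ of that layer. By the claim, this has probability at most $e^{-(8s+1)k}$. Therefore

$$E|z_\tau(x)-w(x)|^8\le CV^{8s/d}\Big(1+\sum_{k\ge0}2^{8s(k+1)}e^{-(8s+1)k}\Big)\le C(v/n)^{8s/d}.$$

This proves Lemma 2.

*Streams.* Put $v=(C_3M/n)^{1/(j-1)}$ with $C_3$ large, so that $v\le1$ when $M\le cn$. Let $\beta_i=e^{-v}v^i/i!$. We use two kinds of requests:

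- auxiliary points, with intensity $M/\beta_j$;
- the points of a stream of order 1, with intensity $M/\beta_{j-1}$.

The second kind needs a supply of size at most $e(j-1)!\,n/C_3\le n/2$. The total intensity of requests, multiplied by $v$, is at most $2e\,j!\,n/C_3\le c_0n/2$. So Lemma 2, applied to the other half of the supply, answers both kinds with readings of weight $v$ and a common $z_\tau(x)$.

Keep a request of the first kind if $|N|=j$, and one of the second kind if $|N|=j-1$. Given the past, $|N|$ is Poisson with mean $v$, whatever $z$ may be. The retained points therefore form Poisson processes of intensity $M$. Given $|N|$, the labels counted by $N$, listed in random order, are independent with law $z$. A point of the second kind also has its own label, of law $w(x)$. Finally, $v/n=C(M/n^j)^{1/(j-1)}$. This proves Lemma 3. $\square$

### A.3. Proof of Proposition 1

We suppress $y'$, since all bounds are uniform in it.

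#### A.3.1. An exact expansion

Let $N$ have independent Poisson coordinates with mean vector $\lambda z$, where $\lambda\ge1$. Define

$$S_\lambda R(z)=E\,R(N/\lambda),\qquad\Delta_iR(z)=\lambda\{R(z+\mathbf e_i/\lambda)-R(z)\}.$$

Differentiating the Poisson probabilities gives $\partial^\beta S_\lambda R=S_\lambda\Delta^\beta R$. Moreover, $\Delta^\beta R$ is an average of translates of $\partial^\beta R$ by vectors of length at most $|\beta|/\lambda$. Hence $\|S_\lambda R\|_k\le\|R\|_k$. A second-order Taylor expansion also gives

$$|\partial^\beta(S_\lambda R-R)(z)|\le C\lambda^{-1}\|R\|_{|\beta|+2}\qquad(|z|\le2).$$

Fix $\chi\in\mathcal D$ equal to 1 on $\Sigma$. For a number $b\ge2$ to be chosen, put $\lambda_\ell=b^{\ell+1}$, $R_0=R$ and

$$F_\ell=S_{\lambda_\ell}R_\ell,\qquad R_{\ell+1}=\chi\,(R_\ell-F_\ell).$$

With constants $C_k$ independent of $b$, we have

$$\|R_{\ell+1}\|_k\le C_k\|R_\ell\|_k,\qquad\|R_{\ell+1}\|_k\le C_k\lambda_\ell^{-1}\|R_\ell\|_{k+2}.$$

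Let $K=\lceil2+8s/d\rceil$ and $C_*=\max_{k\le2K+6}C_k$, and let $B>0$ bound $\|R\|_{2K+6}$. For $\ell\ge1$, use the second inequality in the last $k=\min(\ell,K+1)$ steps and the first inequality in the others. This gives

$$\|R_\ell\|_4\le\gamma_\ell:=\frac{B\,C_*^\ell}{\lambda_{\ell-1}\cdots\lambda_{\ell-k}}.$$

We have $\gamma_\ell\le B(C_*/b)^\ell$, and $\gamma_\ell\lambda_\ell^K\le C(b)(C_*/b)^\ell$. Fix $b$ so large that

$$\sum_{\ell\ge1}\gamma_\ell\le\gamma,\qquad\sum_{\ell\ge1}\gamma_\ell\lambda_\ell^K<\infty. \tag{5}$$

Put $\gamma_0=\gamma$. Then $\|R_\ell\|_J\le\gamma_\ell$ and $\|F_\ell\|_4\le C\gamma_\ell$ for all $\ell\ge0$. Telescoping gives

$$R=\sum_{\ell\ge0}F_\ell\quad\text{on }\Sigma. \tag{6}$$

#### A.3.2. The linear, quadratic and cubic terms

We use one stream of order 1. If $J=3$, we also use the two streams of Lemma 3 for each of $j=2$ and $j=3$. There are $2J-1$ streams in all.

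For $z\in\Sigma$, let $H_j(z')=D^jF_\ell(z)[z'-z]^j/j!$, and define

$$T_\ell(z)=F_\ell(z)+H_1(w)+\sum_{j=2}^J\big\{H_j(z^{(j)})+\nabla H_j(z^{(j)})\cdot(w-z^{(j)})\big\}.$$

This is the Taylor polynomial of $F_\ell$ at $z$, evaluated at $w$, with each nonlinear term replaced by its tangent at $z^{(j)}$. For $J=1$,

$$|T_\ell(z)-F_\ell(w)|\le C\gamma_\ell|w-z|^2. \tag{7}$$

For $J=3$,

$$|T_\ell(z)-F_\ell(w)|\le C\gamma_\ell\Big\{|w-z|^4+|w-z^{(2)}|^2+|w-z^{(3)}|^2\big(|w-z|+|w-z^{(3)}|\big)\Big\}. \tag{8}$$

Expand $T_\ell(z)$ as a polynomial in $w$ and the $z^{(j)}$. Each monomial is of one of three kinds:

- $1$ or $w_i$;
- a monomial of degree at most $j$ in $z^{(j)}$;
- $w_i$ times a monomial of degree at most $j-1$ in $z^{(j)}$.

Each is the conditional probability of an event concerning the labels in one of the streams. Thus

$$T_\ell(z)=\sum_{\text{streams }\sigma}\ \sum_{\text{labels }\mathbf i}P_\sigma(\mathbf i)\,c_{\ell,\sigma,\mathbf i}(z),$$

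where $P_\sigma$ is the conditional law of the labels. Each $c_{\ell,\sigma,\mathbf i}(z)$ is a fixed linear combination of the quantities $z^\alpha\partial^\beta F_\ell(z)$ with $|\alpha|\le|\beta|\le J$.

Let $N$ be a reading of weight $\lambda=\lambda_\ell$ with mean $\lambda z$. Write $N^{(\alpha)}=\prod_iN_i(N_i-1)\cdots(N_i-\alpha_i+1)$. Then

$$E\Big[\lambda^{-|\alpha|}N^{(\alpha)}\,\Delta^\beta R_\ell\Big(\frac{N-\alpha}\lambda\Big)\Big]=z^\alpha\partial^\beta F_\ell(z).$$

The variable in brackets is zero unless $N\ge\alpha$ and $|N-\alpha|<2\lambda$. It is therefore bounded by $5^3\|R_\ell\|_J$. We obtain unbiased estimators $\hat c_{\ell,\sigma,\mathbf i}(N)$ of the coefficients, with

$$|\hat c_{\ell,\sigma,\mathbf i}|\le C_1\gamma_\ell,$$

where $C_1\ge1$ depends only on $I$.

#### A.3.3. The output process

Give each stream intensity $4C_1\gamma m$, using half of the supply in all. Split the other half into reserves of sizes $2^{-\ell-2}n$, $\ell\ge0$.

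Each point of each stream draws a mark $y'\sim\mu'$, and a level $\ell$ with probability $\pi_\ell=\gamma_\ell/\sum_k\gamma_k$. It requests a reading of weight $\lambda_\ell$ from reserve $\ell$, and is kept with probability

$$\frac12+\frac{\hat c_{\ell,\sigma,\mathbf i}(N)}{4C_1\gamma\,\pi_\ell}.$$

This lies in $[0,1]$ by (5).

The requests to reserve $\ell$ form a Poisson process of intensity $Cm\pi_\ell$, independent of that reserve. By (5), $2^\ell\lambda_\ell\pi_\ell$ is bounded. So Lemma 2 applies to all reserves when $m\le cn$. It provides predictable vectors $z_\ell$, common to all streams, with

$$\big(E|z_\ell-w|^8\big)^{1/8}\le C\lambda_\ell^{2s/d}\varepsilon_\infty.$$

Given the past, the reading and the labels of a point are independent. The retained points therefore have intensity $m\Lambda$, where

$$\Lambda=C_0\gamma+\sum_\ell T_\ell(z_\ell),\qquad C_0=2(2J-1)C_1.$$

To have the same $C_0$ for both values of $J$, add auxiliary points when $J=1$.

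Combine (5)–(8) with Lemma 3 and the inequalities of Hölder and Minkowski. The $L^2$ norm of $\Lambda-C_0\gamma-R(w)$ is at most $C\varepsilon_\infty^2$ for $J=1$. For $J=3$ it is at most

$$C\big(\varepsilon_\infty^4+\varepsilon_2^2+\varepsilon_3^2\varepsilon_\infty\big)\le C\varepsilon_2^2,$$

by (1). $\square$

### A.4. Proof of Lemma 4

*From intensities to laws.* Suppose that a process tracks $g\ge c$. Its intensity with respect to its own history is $m\hat\Lambda$, where $\hat\Lambda$ is the predictable conditional expectation of $\Lambda$.

We use the likelihood formula for marked point processes [Jacod (1975); Brémaud (1981), Chapter VIII]. A process with bounded intensity $m\hat\Lambda$ has, with respect to the Poisson law of intensity $mg$, the density

$$\prod_{\text{points}}(\hat\Lambda/g)\,\exp\Big(-m\int(\hat\Lambda-g)\Big).$$

The Kullback–Leibler divergence is therefore

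$$mE\int\Big(\hat\Lambda\log\frac{\hat\Lambda}g-\hat\Lambda+g\Big)\le mE\int\frac{(\hat\Lambda-g)^2}g\le Cm\varepsilon^2,$$

the last step by Jensen's inequality. By Pinsker's inequality, the distance in total variation is at most $C\sqrt m\,\varepsilon$.

*Patching.* Extract a finite subcover, and construct the corresponding processes from independent supplies. Partition $[0,1]^d\times\mathcal Y'$ into a fixed finite number of small boxes.

A further independent supply estimates the average of $w$ on each box to any fixed accuracy, with failure probability at most $Ce^{-cn}$. The class $\mathcal F$ is equicontinuous, and $A^{-1}$ is uniformly continuous on $A(\Theta)$. By the Lebesgue number lemma, we can therefore select for each box a set of the cover that contains $(\theta(x),y')$ for all $(x,y')$ in the box, except on this failure event.

On each box, retain the points of the selected process. Since $\varepsilon\ge n^{-C}$, the result is within $C\sqrt m\,\varepsilon$ of the Poisson process with intensity $m\,q(\theta(x),y')$.

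*Fixed sample sizes.* Taking a Poisson number, of mean $n/2$, of the $n$ observations gives a supply of size $n/2$, up to an error $e^{-cn}$. Split it into supplies of sizes $n_k=2^{-k-2}n$, $k\ge0$.

At stage $k$, apply the preceding construction with $m_k=2^km$, provided that $m_k\le cn_k$. Its error is at most $C^{k+1}\sqrt m\,\varepsilon$. Output $m$ points, chosen at random without replacement, from the first stage that has at least $m$ points. If there is no such stage, output anything.

With exact Poisson processes at all stages, the output would have law $P_\theta'^{\otimes m}$. In that ideal scheme, stage $k\ge2$ is reached with probability at most $\exp(-2^km/16)$. If $m/n$ is small enough, the first stage violating $m_k\le cn_k$ has $k\ge2$ and $2^km\ge c\sqrt n$.

Couple the actual and ideal stages independently. The total error is at most

$$C\sqrt m\,\varepsilon\sum_{k\ge0}C^ke^{-2^k/16}+Ce^{-c\sqrt n}\le C\sqrt m\,\varepsilon.\qquad\square$$

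### A.5. Proof of Lemma 5

Take $\Gamma\ge2$, so that $k\ge2m$. For a sample of size $m$ in $[0,1]^d\times\mathcal Y'$, let $S$ be the set of cubes containing exactly one observation, with that observation in the core and its response in $W$. Always $|S|\le m$. For a true sample from $q$, $E|S|\ge c_2m$, with $c_2$ independent of $\Gamma$.

Choose $B>1$ with $2/(B-1)^2\le\zeta$, and let $\varphi$ be truncation to $[-B\sqrt m,B\sqrt m]$. Consider

$$U=\varphi\Big(\sum_{Q\in S}\sigma_Q\Big)-(1-3\zeta)a|S|.$$

This is a function of $\omega$ and the sample, and $|U|\le(B+1)\sqrt m$.

For a fixed $S$ and independent signs with means $(\alpha_Q)_{Q\in S}$, put $\Psi(\alpha)=E\varphi(\sum_{Q\in S}\sigma_Q)$. Then $\Psi(0)=0$ and

$$\frac{\partial\Psi}{\partial\alpha_Q}=\frac12E\{\varphi(T_Q+1)-\varphi(T_Q-1)\}\in[0,1],$$

where $T_Q$ is the sum with $Q$ omitted. If all the means lie in $[0,a]$, then $ET_Q^2\le m+m^2a^2\le2m$. By Chebyshev's inequality, each derivative is then at least $1-\zeta$.

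For a true sample, condition (a) and the monotonicity of $\Psi$ give

$$EU\ge\{(1-\zeta)^2-(1-3\zeta)\}\,a\,E|S|\ge\zeta c_2am.$$

Now let the sample be produced from the $n$ input observations by any Markov kernel. Given the input and the output, the law of $\omega$ is its posterior law given the input alone. Let $N_Q$ be the number of input observations in $Q$. Condition (b) and the bound $\Psi(\alpha)\le\sum_Q(\alpha_Q)_+$ give

$$EU\le C_1a\,E\sum_QN_Q^2\,1_{N_Q\ge r}.$$

For $N\ge r\ge2$ we have $N^2\le2N(N-1)\cdots(N-r+1)$. Hence

$$EU\le2C_1a\,\frac{n^r}{k^{r-1}}\le\frac{2C_1am}\Gamma.$$

For large $\Gamma$, the two expectations of $U$ differ by at least $\zeta c_2am/2$. They also differ by at most $2(B+1)\sqrt m$ times the maximal total variation error of the kernel. That error is therefore at least $c\sqrt m\,a$. $\square$

## REFERENCES

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

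Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

Brémaud, P. (1981). *Point Processes and Queues: Martingale Dynamics*. Springer, New York.

Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* **30** 688–707.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24** 2384–2398.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26** 279–287.

Efromovich, S. and Samarov, A. (1996). Asymptotic equivalence of nonparametric regression and white noise model has its limits. *Statist. Probab. Lett.* **28** 143–145.

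*Exact probability powering from samples alone at the collision scale* (2027). Preprint, arXiv:2612.47133.

Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* **111** 167–214.

Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.* **11** 1–36.

Jacod, J. (1975). Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrsch. Verw. Gebiete* **31** 235–253.

Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory* **66** 4392–4418.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4** 213–219.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24** 485–507.

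Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* **15** 93–115.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1** 101–170.

Reiss, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36** 1957–1982.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63** 1026–1043.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
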